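# How Much Can Mixing Dependency Structures Gain? A Sharp Exponent for Block-Independence Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework for multimodal learning estimates a joint distribution by mixing the empirical distribution with one conditional-independence estimator. We determine how much can be gained by mixing more structures. We consider $k$ discrete modalities, fixed label counts and the expected $\chi^2$ testing loss, with one estimator for each partition of the modalities into conditionally independent blocks. The best two-term mixture is compared with the best convex mixture of all these estimators, both with deterministic weights. With $N$ samples per label on average, the largest ratio of their losses, over all finite alphabets and positive distributions, has order $N^{\gamma_k}$ for fixed $k$. The exponent is zero for two or three modalities. From four modalities onward it is positive, and for even $k$ it equals $1/2-1/k$. The upper bound follows from an alphabet-free inequality that limits cancellation between the biases of different structures. An explicit mixture of two structures attains it.

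## 1 Introduction

The joint distribution of several modalities is often too large to learn directly. Assuming that some modalities are independent given the label reduces the variance, and introduces a bias when the assumption fails. The paper *A Mathematical Framework for Characterizing Dependency Structures in Multimodal*, cited below as CODES, studies this trade-off. It combines the empirical distribution with an estimator that treats all modalities as conditionally independent, and it chooses the coefficient by minimizing an expected $\chi^2$ testing loss. The treatment of other dependency structures is left open there.

With more than two modalities, many structures are available. One may keep audio and video together while separating text, or split four modalities into two pairs. The best of these could be substituted into the two-term estimator. It is less clear whether anything more is gained by using several at once. Their biases might cancel, and a constant depending only on the number of structures need not control this effect.

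In this paper, we settle the question for block-independence structures, nonnegative deterministic weights and fixed label counts. We grant the two-term estimator its best structure and its best coefficient, and ask how much further a general mixture can reduce the loss. The answer is a power of the sample size per label, whose exponent depends only on the number $k$ of modalities.

In particular, the behavior changes between three and four modalities. Up to three, the two-term estimator is within a universal constant of every mixture. With four, there are distributions on which its loss is at least of order $N^{-1/2}$, while a mixture has loss $O(N^{-3/4})$. Our contributions are the following.

- We prove that mixing all block structures gains at most a factor $C_kN^{\gamma_k}$, uniformly over alphabets and positive distributions. The proof rests on a stability inequality for mixtures of products of marginals.
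- For every $k\ge4$, we construct distributions, depending on $N$, that attain this factor up to a constant.
- For even $k\ge 4$ and a single label, we show that the same separation holds with probability tending to one when the two-term estimator chooses its structure and coefficient after seeing the data.

Complete proofs are given in the supplementary material.

## 2 Problem Formulation and Analysis

In this section, we define the estimators and the losses to be compared. We then state the limit on the gain and the inequality behind it.

**Notation:** Let $X=(X_1,\dots,X_k)$, $k\ge2$, take values in a product of finite alphabets $\mathcal X_i$, each with at least two symbols. Let $Y\in\mathcal Y$ be the label. All joint probabilities are positive. CODES assumes that the empirical label distribution is exact. We implement this by drawing $n_y=nP_Y(y)\ge1$ independent samples from $P_{X|Y=y}$ for each label. We write $N=n/|\mathcal Y|$. The constants $c,C>0$ depend only on $k$ unless stated otherwise, and may change from line to line.

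A *structure* is a partition $\sigma$ of $[k]=\{1,\dots,k\}$. Its estimator is

$$
\hat P^\sigma(x,y)=P_Y(y)\prod_{B\in\sigma}\hat P_{X_B|Y}(x_B|y).
$$

The one-block partition $\mathsf J$ gives the empirical joint distribution. The partition $\mathsf M$ into singletons gives the Markov-structured estimator of CODES. For a probability vector $w$ on structures, shared by all labels, let $\tilde P_w=\sum_\sigma w_\sigma\hat P^\sigma$. We identify $\sigma$ with the weight vector concentrated on it.

### 2.1 Optimal Gain of Mixing

We use the same divergence as CODES, $\chi^2(P,Q)=\sum_z (P(z)-Q(z))^2/P(z)$, with the true distribution as reference.

**Definition 1.** *The testing loss is $L(w)=\mathbb E\,\chi^2(P_{XY},\tilde P_w)$. The optimal losses of selection, two-term mixing and general mixing are*

$$
L_{\rm sel}=\min_\sigma L(\sigma),\qquad
L_{\rm two}=\min_{\sigma,\ \alpha\in[0,1]}L\big((1-\alpha)\mathsf J+\alpha\sigma\big),\qquad
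L_{\rm mix}=\min_w L(w).
$$

The minimizers may depend on the true distribution and on $n$, as the optimal coefficient of CODES does. Fixing $\sigma=\mathsf M$ in $L_{\rm two}$ recovers the CODES mixture.

Put $b=\lfloor k/2\rfloor$ and $m=\lceil k/2\rceil$. Define $\gamma_2=\gamma_3=0$ and

$$
\gamma_k=\Big(2+\frac1{b-1}+\frac1{m-1}\Big)^{-1}\qquad(k\ge4). \tag{1}
$$

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | even $k$ |
|---|---|---|---|---|---|---|---|
| $\gamma_k$ | 0 | 0 | $1/4$ | $2/7$ | $1/3$ | $6/17$ | $1/2-1/k$ |

Our first theorem bounds the loss of every mixture from below.

**Theorem 2.** *For all alphabets, positive distributions and label counts, $\tfrac12L_{\rm sel}\le L_{\rm two}\le L_{\rm sel}$. Moreover,*

$$
L_{\rm sel}\le C\,N^{\gamma_k}L_{\rm mix}, \tag{2}
$$

$$
L_{\rm sel}\le C\big(L_{\rm mix}+L_{\rm mix}^{\,b/(2b-1)}\big). \tag{3}
$$

One family of examples attains both bounds.

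**Theorem 3.** *Let $k\ge4$, let $N\ge N_0(k)$ be an integer, and put $t=N^{-\gamma_k/(b-1)}$. For any label set with $N$ samples per label, there are finite alphabets, a positive distribution and a weight vector $w$ supported on two structures such that*

$$
L_{\rm two}\ge c\,t^{b},\qquad L(w)\le C\,t^{2b-1}.
$$

Since $t^{-(b-1)}=N^{\gamma_k}$ and $L_{\rm two}\ge L_{\rm mix}$ always holds, the two theorems give the following.

**Corollary 4.** *For every $k\ge2$ and every integer $N\ge1$,*

$$
c\,N^{\gamma_k}\le\sup\frac{L_{\rm two}}{L_{\rm mix}}\le C\,N^{\gamma_k},
$$

*where the supremum is over all alphabets, positive distributions and label counts with $n/|\mathcal Y|=N$. For $k\ge4$, the exponent $b/(2b-1)$ in (3) cannot be increased.*

Two special cases illustrate the result. *Case 1:* For $k\le3$, choosing one structure is optimal among all mixtures up to a universal constant. *Case 2:* For $k=4$ or $5$, mixing can reduce a small loss $\ell$ to order $\ell^{3/2}$, and no further. In general the limit is $\ell^{2-1/b}$.

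For every fixed $k$, the gain is $o(\sqrt N)$. Optimizing the coefficient against the empirical distribution gains at most a factor of two over selection, so the polynomial improvement requires a different combination of structures.

### 2.2 Cancellation of the Biases

The main difficulty in Theorem 2 is already present without sampling. For a positive distribution $P$ on $\prod_i\mathcal X_i$, let $P_B$ be its marginal on $B$ and put

$$
P^\sigma=\bigotimes_{B\in\sigma}P_B,\qquad f_\sigma=\frac{P^\sigma}{P}-1,\qquad
r(\sigma)=\max\Big\{1,\sum_{B\in\sigma}\Big\lfloor\frac{|B|}2\Big\rfloor\Big\}.
$$

We write $\|\cdot\|_q$ for the norm of $L^q(P)$. Thus $\|f_\sigma\|_2^2=\chi^2(P,P^\sigma)$ is the squared population bias of $\sigma$.

**Theorem 5.** *Let $v_\sigma\ge0$ and $0<\kappa\le1$. Suppose that $\tau\ne\mathsf J$ satisfies $v_\tau\ge\kappa\sum_{\sigma\ne\mathsf J}v_\sigma>0$. Put $r=r(\tau)$ and $q=2r/(2r-1)$. Then, for every structure $\sigma$,*

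$$
v_\sigma\|f_\sigma\|_q\le C_{k,\kappa}\Big\|\sum_\rho v_\rho f_\rho\Big\|_2. \tag{4}
$$

*In particular, for arbitrary nonnegative weights, (4) holds with $q=2b/(2b-1)$ and a constant depending only on $k$.*

A small combined bias in $L^2$ therefore forces every weighted bias to be small in $L^q$. For $k\le3$ we have $q=2$, so cancellation costs only a constant. For $k\ge4$, two disjoint pairs of modalities fit in $[k]$, and only a weaker norm is controlled.

## 3 A Distribution Attaining the Limit

In this section, we construct the example of Theorem 3. We then show that, for even $k$, choosing the coefficient from the data does not remove the separation.

### 3.1 Paired Modalities with Rare Scrambling

Let $\tau$ consist of the pairs $\{1,2\},\dots,\{2b-1,2b\}$, together with $\{k\}$ if $k$ is odd. It has $m$ blocks. With $t$ as in Theorem 3, put

$$
a=t^b,\qquad d=\big\lceil N^{\gamma_k/(m-1)}\big\rceil,\qquad w=(1-a)\tau+a\,\mathsf M .
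$$

By (1),

$$
t^{2b-1}\le d/N\le2t^{2b-1},\qquad d^m/N\ge t^b. \tag{5}
$$

Given the label, $X_i=(A_i,U_i,V_i)$, where the three layers $A,U,V$ are independent.

**Bits.** Let $\mu_t$ be the following law on $\{0,1\}^k$. The odd-numbered bits are independent and uniform. Independently of them, the disagreements $Z_j=A_{2j-1}\oplus A_{2j}$ are independent Bernoulli$(t)$ variables. We take

$$
P_A=(1-a)\mu_t+a\,\mu_{1/2}.
$$

Thus the pairs usually agree, and with probability $a$ all bits are scrambled.

**Padding.** For odd $i$, the $U_i$ are independent and uniform on $[d]$. For even $i$, $U_i$ is constant. This layer makes the full empirical table expensive.

**Flags.** For even $k$, $V$ is constant. For odd $k$, we must also rule out the structure $\rho_*=\{[k-1],\{k\}\}$. Identify $V\in\{0,1\}^k$ with a subset of $[k]$, put $\Lambda=8N^2/d^m$, and set

$$
P_V(S)=\begin{cases}
\delta^2,&S\ne\emptyset\text{ is contained in a block of }\rho_*,\\
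\delta^4/\Lambda,&S=[k],\\
\delta^3,&S\text{ is any other nonempty set}.
\end{cases}
$$

The empty set receives the remaining mass. The number $\delta>0$ is chosen sufficiently small after $N$ is fixed.

Every label uses this conditional law. The symbols of each modality may be permuted in a label-dependent way, which changes no loss.

The source of the gain can be seen in the bit layer. Scrambling changes the probability that *all* pairs disagree by a constant factor. A structure that separates different pairs misses this change and pays order $t^b$. Adding $\mathsf M$ with weight $a$ restores the missing mass. Its side effect is to count scrambling twice in each pair's disagreement rate, which costs only $a^2/t=t^{2b-1}$.

### 3.2 Coefficients Chosen from the Data

CODES also proposes to estimate its coefficient during training. For even $k$, our example defeats every rule for tuning the discrete two-term estimator. In this case $t=N^{-1/k}$ and $a=N^{-1/2}$.

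**Theorem 6.** *Let $k\ge4$ be even, and take the distribution of Section 3.1 with a single label. With probability tending to one as $N\to\infty$,*

$$
\min_{\sigma,\ \alpha\in[0,1]}\chi^2\big(P,(1-\alpha)\hat P^{\mathsf J}+\alpha\hat P^\sigma\big)\ge c\,N^{-1/2}.
$$

*The estimator $(1-N^{-1/2})\hat P^\tau+N^{-1/2}\hat P^{\mathsf M}$ has testing loss at most $CN^{-1+1/k}$.*

## 4 Related Work

Our results relate to two lines of research.

**Averaging versus Selection.** The estimator and loss studied here come from CODES. Its risk calculation concerns two modalities, and our proofs do not use that calculation. Shrinking a contingency table toward a simpler fit goes back at least to Fienberg & Holland (1973), and Olkin & Sobel (1979) studied multinomial estimation under the same loss.

The comparison of optimal averaging with optimal selection follows Peng & Yang (2022). For nested linear models, Xu & Zhang (2022) bound the gain by two under regularity conditions. Cui & Yang (2026) show that this constant is sharp, and study gains from non-nested least-squares models. Those results concern linear projections. Our candidates are nonlinear in the data, and the bound must hold over alphabets of arbitrary size. Aggregation bounds for a fixed dictionary of densities, such as those of Compton et al. (2026), address the cost of learning the weights. We know of no earlier determination of the worst-case gain for block-independence estimators.

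**Recombination.** The map $P\mapsto\sum_\sigma v_\sigma P^\sigma$ is a recombination step in population genetics (Geiringer, 1944; Baake et al., 2016). For two-block recombinations that separate every pair of coordinates, Caputo & Sinclair (2018, Lemma 3.1) show by induction over marginals that the fixed points are product measures. We borrow this induction strategy. Their entropy production inequalities concern an *average of divergences* between $P$ and its recombinations. Theorem 5 starts from the *divergence to the average*, in which cancellation can occur, and allows arbitrarily unequal weights.

## 5 Discussion

We have determined, up to constants depending on $k$, how far the two-term estimator with its best structure can be improved by convex mixing of block-independence structures. The gain is bounded exactly when $k\le3$. For larger $k$, its worst-case order is $N^{\gamma_k}$, and two structures suffice to attain it.

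**Limitations and Future Work.** The results concern discrete distribution estimation under the $\chi^2$ loss, and make no claim about learned features or classification accuracy. Theorem 2 does not cover negative weights, data-dependent weights, or structures with overlapping blocks such as Markov chains. The examples depend on $N$, and for odd $k$ they use very rare cells. We have not optimized the dependence of the constants on $k$.

## References

E. Baake, M. Baake and M. Salamat. The general recombination equation in continuous time and its solution. *Discrete and Continuous Dynamical Systems*, 36, 2016.

P. Caputo and A. Sinclair. Entropy production in nonlinear recombination models. *Bernoulli*, 24, 2018. arXiv:1609.06897.

CODES. *A Mathematical Framework for Characterizing Dependency Structures in Multimodal*. Manuscript.

S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

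B. Cui and Y. Yang. Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981, 2026.

S. E. Fienberg and P. W. Holland. Simultaneous estimation of multinomial cell probabilities. *Journal of the American Statistical Association*, 68, 1973.

H. Geiringer. On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, 15, 1944.

I. Olkin and M. Sobel. Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. *Annals of Statistics*, 7, 1979.

J. Peng and Y. Yang. On improvability of model selection by model averaging. *Journal of Econometrics*, 229, 2022.

W. Xu and X. Zhang. From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978, 2022.

# Supplementary Material

## A Sampling Inequalities

The loss splits as $L(w)=\sum_yP_Y(y)L_y(w)$, where $L_y$ is the loss for the conditional distribution of label $y$. In this section we fix $y$, write $P=P_{X|Y=y}$ and $s=n_y$, and take all estimators conditionally on $y$. Let $K_B=\prod_{i\in B}|\mathcal X_i|$ and $K=K_{[k]}$. For signed measures, put $\langle\mu,\nu\rangle=\sum_x\mu(x)\nu(x)/P(x)$.

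We use the following representation. Draw $\sigma\sim w$, and give each block an independent uniform index in $[s]$. This defines $I\in[s]^k$ and a recombined tuple

$$
X_I=(X_1^{(I_1)},\dots,X_k^{(I_k)}).
$$

Given the sample, $X_I$ has law $\tilde P_w$. Given only $I$, it has law $P^{\pi(I)}$, where $\pi(I)$ groups the coordinates with equal indices.

**Lemma 7.**

*(a) We have $L_y(\mathsf J)=(K-1)/s$. For every $\sigma$,*

$$
\mathbb E\langle\hat P^{\mathsf J}-P,\hat P^\sigma-P\rangle=\prod_{B\in\sigma}\Big(1+\frac{K_B-1}{s}\Big)-1\ge0 .
$$

*(b) For every $\sigma$ and $B\in\sigma$, we have $L_y(w)\ge w_\sigma^2(K_B-1)/s$.*

*(c) Let $v$ be the law of $\pi(I)$. Then $\|\sum_\rho v_\rho f_\rho\|_2^2\le L_y(w)$. If $s\ge k$, then $v_\sigma\ge(k!/k^k)w_\sigma$ for every $\sigma$.*

*Proof.* (a) By symmetry of the samples,

$$
\frac{\mathbb E[\hat P^{\mathsf J}(x)\hat P^\sigma(x)]}{P(x)}
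=\mathbb E[\hat P^\sigma(x)\mid X^{(1)}=x]
=\mathbb E\prod_{B\in\sigma}\frac{1+c_B(x_B)}s ,
$$

where $c_B$ counts occurrences among the other $s-1$ samples. Summing over $x$ gives $\prod_B(K_B+s-1)/s$. Since $\langle P,Q\rangle=1$ for every distribution $Q$, the identity follows. Taking $\sigma=\mathsf J$ gives $L_y(\mathsf J)$.

(b) Expanding the square and using (a) gives $L_y(w)\ge w_{\mathsf J}^2(K-1)/s$. Apply this inequality to the marginal on $B$. Marginalization does not increase $\chi^2$, and it maps $\hat P^\rho$ to the estimator of the restricted partition $\rho|_B$. The one-block partition of $B$ then has weight at least $w_\sigma$.

(c) We have $\mathbb E\tilde P_w=\sum_\rho v_\rho P^\rho$, so the first claim is Jensen's inequality. If $s\ge k$, the indices drawn for the blocks of $\sigma$ are distinct with probability at least $\prod_{j<k}(1-j/k)=k!/k^k$. In that event $\pi(I)=\sigma$. ∎

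## B Proof of Theorem 5

For each $k$, the second assertion follows from the first. Indeed, take $\tau$ to be the heaviest partition other than $\mathsf J$, and take $\kappa$ to be the reciprocal of the number of partitions. Then use $r(\tau)\le b$ and the monotonicity of $L^q$ norms. If all weights outside $\mathsf J$ vanish, there is nothing to prove.

We prove the first assertion by induction on $k$. For $k=2$, the argument below does not invoke the induction hypothesis. Constants in this section may depend on $\kappa$.

Since $f_{\mathsf J}=0$ and (4) is homogeneous, assume that $v_{\mathsf J}=0$ and $\sum_\sigma v_\sigma=1$. Put

$$
Q=\sum_\sigma v_\sigma P^\sigma,\qquad \varepsilon=\|Q/P-1\|_2 .
$$

If $\varepsilon>1$, then $0\le v_\sigma P^\sigma\le Q$ gives

$$
v_\sigma\|f_\sigma\|_q\le v_\sigma\|P^\sigma/P\|_2\le\|Q/P\|_2\le2\varepsilon .
$$

So assume $\varepsilon\le1$, and fix $\sigma$ with $v_\sigma>0$.

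For $B\subsetneq[k]$, write $f_{\rho,B}=(P_B)^{\rho|_B}/P_B-1$. This function vanishes when $|B|=1$. It equals $\mathbb E_P[f_\rho\mid X_B]$, so

$$
\Big\|\sum_\rho v_\rho f_{\rho,B}\Big\|_2\le\varepsilon .
$$

We may therefore apply the induction hypothesis on $B$, after adding the weights of partitions with the same restriction. Let $\sigma\wedge\tau$ denote the common refinement of $\sigma$ and $\tau$.

**Step 1: Comparing $P^{\sigma\wedge\tau}$ with $P^\tau$.** Put $\eta=\varepsilon/v_\sigma$. For $B\in\tau$ with $|B|\ge2$, let $r_B=\lfloor|B|/2\rfloor\le r$ and $q_B=2r_B/(2r_B-1)\ge q$. The second assertion on $B$ gives $\|f_{\sigma,B}\|_{q_B}\le C\eta$. We also have $\|f_{\sigma,B}\|_1\le2$.

For $\theta=r_B/r$, we have $1/q=(1-\theta)+\theta/q_B$. Monotonicity and interpolation of norms therefore yield

$$
\|f_{\sigma,B}\|_q\le C\min\{\eta,\eta^{r_B/r}\}.
$$

Now $P^{\sigma\wedge\tau}/P^\tau=\prod_{B\in\tau}(1+f_{\sigma,B})$, and the factors are independent under $P^\tau$. Expanding the product gives

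$$
\Big\|\frac{P^{\sigma\wedge\tau}}{P^\tau}-1\Big\|_{L^q(P^\tau)}
\le\prod_{B\in\tau}\big(1+\|f_{\sigma,B}\|_q\big)-1\le C\eta. \tag{6}
$$

For $\eta\le1$, the last inequality uses the bound $C\eta$ on each norm. For $\eta>1$, it uses the bound $C\eta^{r_B/r}$ and $\sum_Br_B\le r$.

**Step 2: Comparing $P^{\sigma\wedge\tau}$ with $P^\sigma$.** Let $B\in\sigma$. If $\tau|_B$ has one block, then $f_{\tau,B}=0$. Otherwise $\tau|_B$ has induced weight at least $\kappa$, and $r(\tau|_B)\le r$. The first assertion on $B$ then gives $\|f_{\tau,B}\|_q\le C\varepsilon$. Expanding as in Step 1 and using $\varepsilon\le1$, we get

$$
\Big\|\frac{P^{\sigma\wedge\tau}}{P^\sigma}-1\Big\|_{L^q(P^\sigma)}\le C\varepsilon. \tag{7}
$$

**Step 3: Joining the two comparisons.** The bounds (6) and (7) have different reference measures. To join them, we use the Matusita metric on nonnegative measures,

$$
D(\mu,\nu)=\Big(\sum_x\big|\mu(x)^{1/q}-\nu(x)^{1/q}\big|^q\Big)^{1/q}.
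$$

It has the following three properties.

- $D(\mu,\nu)\le\|\nu/\mu-1\|_{L^q(\mu)}$ for positive $\mu$, because $|u^{1/q}-1|\le|u-1|$.
- $D(\lambda+\mu,\lambda+\nu)\le D(\mu,\nu)$ for every nonnegative measure $\lambda$, by concavity of $u^{1/q}$.
- $D(u\mu,u\nu)=u^{1/q}D(\mu,\nu)$ for scalars $u\ge0$.

Put

$$
R=(1-v_\sigma)P^\tau+v_\sigma P^\sigma,\qquad R'=(1-v_\sigma)P^\tau+v_\sigma P^{\sigma\wedge\tau}.
$$

By (6), $D(P^\tau,R')\le Cv_\sigma\eta=C\varepsilon$. By (7), $D(R',R)\le v_\sigma^{1/q}D(P^{\sigma\wedge\tau},P^\sigma)\le C\varepsilon$. Hence $D(P^\tau,R)\le C\varepsilon$.

**Step 4: Returning to $P$.** Define a norm on signed measures by

$$
\|\Delta\|_*=\Big(\sum_x\frac{|\Delta(x)|^q}{(P(x)+Q(x))^{q-1}}\Big)^{1/q}.
$$

Both $P^\tau$ and $R$ are at most $(1+1/\kappa)Q$. For $u,u'\ge0$, the mean value theorem gives

$$
|u-u'|\le q\max(u,u')^{1-1/q}\,|u^{1/q}-u'^{1/q}|.
$$

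Consequently,

$$
v_\sigma\|P^\sigma-P^\tau\|_*=\|R-P^\tau\|_*\le C\,D(P^\tau,R)\le C\varepsilon .
$$

Summing over $\sigma$ gives $\|Q-P^\tau\|_*\le C\varepsilon$. Also $\|Q-P\|_*\le\|Q/P-1\|_q\le\varepsilon$. The triangle inequality now yields $v_\sigma\|P^\sigma-P\|_*\le C\varepsilon$.

On $\{Q\le2P\}$ we have $P+Q\le3P$, so this bounds the $L^q(P)$ norm of $v_\sigma f_\sigma$ on that set by $C\varepsilon$. On $\{Q>2P\}$ we have

$$
v_\sigma|f_\sigma|\le Q/P\le2(Q/P-1),
$$

and the $L^q(P)$ norm on that set is at most $2\varepsilon$. This proves (4). ∎

## C Proof of Theorem 2

By Lemma 7(a), averaged over labels,

$$
L((1-\alpha)\mathsf J+\alpha\sigma)\ge(1-\alpha)^2L(\mathsf J)+\alpha^2L(\sigma)\ge L_{\rm sel}/2 .
$$

The inequality $L_{\rm two}\le L_{\rm sel}$ follows by taking $\alpha=1$.

Let $w$ attain $\ell=L_{\rm mix}$, and let $\tau$ have the largest weight. Then $w_\tau\ge\omega$, where $1/\omega$ is the number of partitions. Since $\sum_yP_Y(y)/n_y=1/N$, Lemma 7 gives

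$$
L(\mathsf J)=\frac{K-1}N,\qquad \ell\ge\omega^2\,\frac{K_B-1}N>0\quad(B\in\tau). \tag{8}
$$

If $\tau=\mathsf J$, then $L_{\rm sel}\le\ell/\omega^2$, which proves (2) and (3). Assume from now on that $\tau\ne\mathsf J$. Put $r=r(\tau)$ and $q=2r/(2r-1)$.

**Step 1: The loss of $\tau$ for one label.** Use the notation of Section A. Let $\ell_y=L_y(w)$ and $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$.

At a point where $\hat P^\tau\ge2P/\omega$, we have $\tilde P_w-P\ge\omega\hat P^\tau/2$. Hence $(\hat P^\tau-P)^2\le4\omega^{-2}(\tilde P_w-P)^2$ there. At every other point,

$$
\frac{(\hat P^\tau-P)^2}{P}\le\big(1+\sqrt{2/\omega}\big)^2\big(\sqrt{\hat P^\tau}-\sqrt P\big)^2 .
$$

Summing and taking expectations gives

$$
L_y(\tau)\le C\ell_y+C\,\mathbb EH^2(\hat P^\tau,P). \tag{9}
$$

If $s<k$, Lemma 7(b) gives $\ell_y\ge\omega^2/k$. Since $H^2\le2$, we then have $L_y(\tau)\le C\ell_y$.

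Suppose that $s\ge k$. Squared Hellinger distance is subadditive over products and is bounded by $\chi^2$. By Lemma 7(b),

$$
\mathbb EH^2(\hat P^\tau,P^\tau)\le\sum_{B\in\tau}\frac{K_B-1}s\le C\ell_y .
$$

Apply Theorem 5 to the weights $v$ of Lemma 7(c), with $\kappa=\omega k!/k^k$. It gives $\|f_\tau\|_q\le C\ell_y^{1/2}$. Since $(\sqrt u-1)^2\le\min\{|u-1|,|u-1|^2\}\le|u-1|^q$, we obtain

$$
H^2(P^\tau,P)\le\|f_\tau\|_q^q\le C\ell_y^{\,r/(2r-1)} .
$$

By (9) and the triangle inequality for $H$, every label satisfies $L_y(\tau)\le C(\ell_y+\ell_y^{r/(2r-1)})$. Averaging over labels and using concavity gives

$$
L_{\rm sel}\le L(\tau)\le C\big(\ell+\ell^{\,r/(2r-1)}\big). \tag{10}
$$

As $1\le r\le b$, this proves (3).

**Step 2: The dependence on the sample size.** Let $g=L_{\rm sel}/\ell\ge1$. If $r=1$ or $\ell\ge1$, then (10) gives $g\le C$. This covers $k\le3$. Otherwise (10) gives

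$$
g^{\,2+1/(r-1)}\le C/\ell. \tag{11}
$$

Let $p=|\tau|\ge2$. Since $K_B\ge2$, (8) gives $K_B\le CN\ell$ for every $B\in\tau$. Therefore

$$
g\le\frac{K}{N\ell}\le C(N\ell)^{p-1},\qquad\text{so}\qquad g^{1/(p-1)}\le CN\ell. \tag{12}
$$

Multiplying (11) and (12) yields

$$
g^{\,2+1/(r-1)+1/(p-1)}\le CN .
$$

Finally, $r=\sum_{B\in\tau}\lfloor|B|/2\rfloor\le\sum_{B\in\tau}(|B|-1)=k-p$. Among integers $r,p\ge2$ with $r+p\le k$, convexity shows that $1/(r-1)+1/(p-1)$ is smallest when $\{r,p\}=\{b,m\}$. Thus $g^{1/\gamma_k}\le CN$, which is (2). ∎

## D Proof of Theorem 3

All labels have the same loss, so we consider one label with $N$ samples. We write $o(1)$ for limits as $N\to\infty$, and $o_\delta(1)$ for limits as $\delta\to0$ with $N$ fixed. Take $N$ large enough that $t\le1/4$ and $d\le N$.

For index vectors $I,I'\in[N]^k$, define

$$
\Gamma(I,I')=\sum_x\frac{\Pr[X_I=X_{I'}=x]}{P(x)},
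$$

where the probability is over the sample. For any weight vector $u$, the representation in Section A gives

$$
1+L(u)=\mathbb E\,\Gamma(I,I'), \tag{13}
$$

with $I,I'$ drawn independently using $u$. The layers are independent, so $\Gamma=\Gamma_A\Gamma_U\Gamma_V$, where each factor is defined in the same way for its own layer.

### D.1 The Three Layers

**Bits.** Since $a\mu_{1/2}\le\mu_t$, we have

$$
\tfrac12\mu_t\le P_A\le2\mu_t,\qquad \min P_A\ge2^{-k}a. \tag{14}
$$

Also $P_A^\tau=\mu_{t'}$ with $t'=(1-a)t+a/2$, and $P_A^{\mathsf M}=\mu_{1/2}$. Put $Q_A=(1-a)P_A^\tau+aP_A^{\mathsf M}$. Then $Q_A-P_A=(1-a)(\mu_{t'}-\mu_t)$. Using $P_A\ge(1-a)\mu_t$, we obtain

$$
\chi^2(P_A,Q_A)\le\chi^2(\mu_t,\mu_{t'})
=\Big(1+\frac{(t'-t)^2}{t(1-t)}\Big)^b-1\le Ct^{2b-1}. \tag{15}
$$

Suppose that $I$ is drawn from $\tau$. Every block of $\pi(I)$ is then a union of blocks of $\tau$, so $\mu_t^{\pi(I)}=\mu_t$. By (14), $P_A^{\pi(I)}\le2^k\mu_t\le2^{k+1}P_A$. Hence, for every $I'$,

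$$
\Gamma_A(I,I')\le\sum_xP_A^{\pi(I)}(x)/P_A(x)\le C .
$$

For arbitrary $I,I'$, we have $\Gamma_A\le1/\min P_A\le2^k/a$. Therefore, whenever $I,I'$ are drawn from $\sigma,\sigma'\in\{\tau,\mathsf M\}$,

$$
w_\sigma w_{\sigma'}\Gamma_A(I,I')\le C. \tag{16}
$$

**Padding.** The coordinates are independent and uniform. Thus $\Gamma_U=d^h$, where $h$ is the number of odd $i$ with $I_i=I'_i$.

**Flags.** For even $k$, $\Gamma_V=1$. For odd $k$, let $\mathcal D=\{I=I',\ \pi(I)=\rho_*\}$. We claim that

$$
\Lambda\mathbf 1_{\mathcal D}\le\Gamma_V\le1+4^k\,\mathbf 1\{I_i=I'_i\text{ for some }i\}+\Lambda\mathbf 1_{\mathcal D}+o_\delta(1). \tag{17}
$$

The term $S=\emptyset$ in $\Gamma_V$ tends to one. Fix $S\ne\emptyset$, and consider the at most $2k$ samples used by $I$ and $I'$. Call such a sample *flagged* if its set is nonempty. The event $V_I=V_{I'}=S$ requires at least one flagged sample.

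Suppose that exactly one sample is flagged. Then $I_i=I'_i$ is its index for every $i\in S$, and its set contains $S$. For small $\delta$, this has probability at most $\sum_{T\supseteq S}P_V(T)\le2^kP_V(S)$. Summing over $S$ gives the second term in the upper bound.

Two or more samples are flagged with probability $O(\delta^4)$. After division by $P_V(S)$, this is $o_\delta(1)$ unless $S=[k]$. For $S=[k]$, we may discard an event of probability $O(\delta^5)$. What remains is that exactly two samples are flagged, and each of their sets lies in a block of $\rho_*$. The two sets must cover $[k]$, so they are $[k-1]$ and $\{k\}$. This forces $\mathcal D$.

On $\mathcal D$, exactly two samples are used, and the event just described has probability $\delta^4$. It contributes exactly $\Lambda$, which proves both sides of (17).

### D.2 The Loss of the Mixture

Condition on $\sigma,\sigma'\in\{\tau,\mathsf M\}$ in (13). Let $\mathcal F$ be the event that two of the $|\sigma|+|\sigma'|$ drawn indices coincide. Its probability is at most $2k^2/N$.

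Outside $\mathcal F$, we have $\Gamma_U=1$, $\Gamma_V\le1+o_\delta(1)$ and $\Gamma_A=\sum_xP_A^\sigma(x)P_A^{\sigma'}(x)/P_A(x)$. After summing with weights $w_\sigma w_{\sigma'}$, this part of (13) is at most

$$
1+\chi^2(P_A,Q_A)+o_\delta(1).
$$

Under both structures, the odd coordinates receive independent indices. Thus $h$ is Binomial$(m,1/N)$, and

$$
\mathbb E[d^h\mathbf 1_{\mathcal F}]\le\mathbb E[d^h-1]+\Pr(\mathcal F)
\le(1+d/N)^m-1+2k^2/N\le Cd/N .
$$

For odd $k$, the event $\mathcal D$ comprises fewer than $N^2$ pairs $(I,I')$. Each has probability at most $N^{-2m}$. Since $m\ge3$ in this case,

$$
\mathbb E[d^h\Lambda\mathbf 1_{\mathcal D}]\le d^m\Lambda N^{2-2m}=8N^{4-2m}\le8/N^2 .
$$

By (16) and (17), the part of (13) on $\mathcal F$ is therefore at most $Cd/N+o_\delta(1)$. Together with (5) and (15), this gives $L(w)\le Ct^{2b-1}$ for sufficiently small $\delta$.

### D.3 The Loss of Each Single Structure

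For any event $\mathcal E$, the Cauchy–Schwarz inequality gives

$$
\chi^2(P,Q)\ge\frac{(Q(\mathcal E)-P(\mathcal E))^2}{P(\mathcal E)}. \tag{18}
$$

By Jensen's inequality, $L(\sigma)$ is at least the right side with $Q=\mathbb E\hat P^\sigma$. Moreover,

$$
|\mathbb E\hat P^\sigma(\mathcal E)-P^\sigma(\mathcal E)|\le\Pr[\pi(I)\ne\sigma]\le k^2/N=o(t^b),
$$

where the last step uses (5) and $b\ge2$. Every structure falls into one of four cases.

*Case 1: $\sigma$ separates a pair $\{2j-1,2j\}$.* The event $\{Z_j=1\}$ has probability $1/2$ under $P^\sigma$, and probability $t'=o(1)$ under $P$. Hence $L(\sigma)\ge c$.

*Case 2: $\sigma$ separates no pair, but the pairs occupy at least two blocks.* Let $\mathcal E=\{Z_1=\dots=Z_b=1\}$. Any given $j$ pairs all disagree with probability $(1-a)t^j+a2^{-j}$. For $j<b$, this is $(1+o(1))t^j$. Therefore

$$
P(\mathcal E)=(1+2^{-b}+o(1))\,t^b,\qquad P^\sigma(\mathcal E)=(1+o(1))\,t^b. \tag{19}
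$$

It follows that $L(\sigma)\ge ct^b$.

*Case 3: $\sigma=\mathsf J$.* By (5), $L(\mathsf J)=(K-1)/N\ge d^m/N\ge t^b$.

*Case 4: $k$ is odd and $\sigma=\rho_*$.* When $I,I'$ are drawn from $\rho_*$, the event $\mathcal D$ has probability $N(N-1)/N^4\ge1/(2N^2)$. On $\mathcal D$, we have $\Gamma_U=d^m$, $\Gamma_V\ge\Lambda$ and

$$
\Gamma_A=\sum_xP_A^{\rho_*}(x)/P_A(x)\ge1 .
$$

By (13), $1+L(\rho_*)\ge d^m\Lambda/(2N^2)=4$.

Thus $L_{\rm sel}\ge ct^b$. Since $L_{\rm two}\ge L_{\rm sel}/2$, the theorem follows. ∎

## E Proof of Theorem 6

The bound for the mixture was proved in Section D.2. For the lower bound, there are finitely many structures, so we may fix $\sigma$. Recall that $t^b=N^{-1/2}$. All estimates below are uniform in $\alpha$.

**Case 1: $\alpha\ge1/2$ and $\sigma\ne\mathsf J$.** If $\sigma$ separates a pair $j$, then $\hat P^\sigma(Z_j=1)\to1/2$ in probability. With probability tending to one, the estimator gives mass at least $1/5$ to an event of true probability $o(1)$. The claim follows from (18).

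Otherwise, $\sigma$ is as in Case 2 of Section D.3. For every set of pairs, the event that they all disagree has probability at least $t^b/2$. Since $Nt^b\to\infty$, Chebyshev's inequality shows that its empirical frequency is $1+o_p(1)$ times its probability. Hence (19) also holds for $\hat P^{\mathsf J}$ and $\hat P^\sigma$, with $o_p(1)$ in place of $o(1)$. The estimator misses $P(\mathcal E)$ by at least $(2^{-b-1}-o_p(1))t^b$, and (18) applies again.

**Case 2: $\alpha<1/2$ or $\sigma=\mathsf J$.** Marginalize to the padding layer, whose law $P_U$ is uniform on $d^m$ points. For its empirical law $\hat P_U$, the variable $\chi^2(P_U,\hat P_U)$ has mean $(d^m-1)/N$ and variance $2(d^m-1)(N-1)/N^3$. These are the standard moments of Pearson's statistic under a uniform law. As $d\to\infty$, it follows that

$$
\chi^2(P_U,\hat P_U)=(1+o_p(1))\,d^m/N .
$$

If $\sigma$ keeps all odd coordinates in one block, the padding marginal of the estimator is $\hat P_U$. The claim then follows from (5).

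Otherwise, the padding marginal of $\hat P^\sigma$ is a product of at most $m$ independent empirical laws, each on at most $d^{m-1}$ points. Its expected divergence from $P_U$ is at most

$$
(1+d^{m-1}/N)^m-1=o(d^m/N).
$$

Since $1-\alpha>1/2$, the triangle inequality for the norm $\langle\cdot,\cdot\rangle^{1/2}$ with reference $P_U$ shows that the estimator has divergence at least $(1/4-o_p(1))\,d^m/N$. By (5), $d^m/N\ge N^{-1/2}$, which completes the proof. ∎
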